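# How Often Must Reinforcement Learning and Distillation Alternate? A Stage–Budget Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A student can learn from rewards and from a teacher in the same update, or in separate stages such as on-policy distillation (OPD) followed by reinforcement learning (RL). We determine what staging costs. Responses have any length $H$ and receive one noisy score, which credits the steps before the first mistake. For every teacher, an explicit recursion gives the best reward attainable with $k$ distillation stages, up to polynomial factors in the query budgets. The lower bound hides the token names, draws the solution from the teacher, and covers all adaptive algorithms. On the same instances, a fixed mixture of REINFORCE and forward-KL OPD matches every algorithm with polynomial overhead, however often that algorithm alternates. Consequently, the mixture solves some tasks with $\mathrm{poly}(H)$ queries on which every $k$-stage pipeline needs $2^{\Omega(H/k)}/\mathrm{poly}(H)$. The order of this exponent is optimal. The obstruction does not come from this particular reward or from limited student capacity. Any reward landscape can be encoded with a small, known class of teachers so that $k$ stages with $N$ teacher queries do no better than best-of-$(8N)^k$ sampling. We also give upper bounds for unseen prompts with many solutions.

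## 1 Introduction

Reinforcement learning (RL) tells a student how good its own responses are. On-policy distillation (OPD) tells it what a teacher would write next at each prefix of those responses (Agarwal et al., 2024). The teacher can supply long passages that trial and error would never find. The reward can correct choices that the teacher gets wrong.

There are two ways to use both signals. One adds their gradients in every update (Schmitt et al., 2018). The other runs them in stages (Cheng et al., 2018; Dong et al., 2026; Acikgoz et al., 2026). Stages are easier to operate, because the teacher can be shut down during RL. They also appear to lose nothing, since a distilled student should be able to stand in for its teacher. We test that expectation: *with a finite budget, how much is lost by using the two signals in $k$ stages instead of together?*

**The open comparison.** Anonymous (2026) proved that a fixed mixture can beat tuned RL and tuned OPD at equal cost, by at least 1.4% on one certified region. Their model is known, has two decisions, and is analyzed near its optimum. Their competitors may change learning rates and stopping times, but may not switch signals. Longer responses, unseen prompts, and switching schedules are left open.

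**Contribution.** We compare the same kind of mixture with every algorithm, on unknown tasks of any length. The resource that separates training regimes turns out to be the number of times the learner returns to the teacher.

**The mechanism.** Distillation with $N$ queries copies the teacher on prefixes of probability about $1/N$ or more. RL moves the student toward less likely prefixes, because each corrected step multiplies that probability by the teacher's accuracy on the step. After about $\log N$ nats of correction, the student has left the region in which it is a copy. It then needs the teacher again.

**The technical difficulty.** The lower bound must handle a learner that guesses ahead with one signal, finishes partly taught steps with the other, and chooses its stage lengths adaptively. The upper bound must handle a noisy update that need not follow the gradient of any objective (Czarnecki et al., 2019), on a tree with $2^H$ leaves.

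**Findings.**

1. **A recursion determines what $k$ stages can achieve.** Theorem 4.1 gives matching bounds for every teacher and every pair of query budgets.
2. **A fixed mixture is as good as any schedule, and can be exponentially better than few stages.** Theorem 4.2 proves optimality up to polynomial factors. Corollary 4.3 shows that a polynomial budget can require $\Omega(H/\log H)$ stages.
3. **The limit on stages applies to every reward landscape.** Theorem 4.4 holds with exact rewards and a teacher that the learner can represent exactly.
4. **The upper bounds extend to unseen prompts.** Theorem 4.5 treats finite function classes and a mixture with shared parameters.

**Scope.** Tokens are binary and the reward is unregularized. The polynomial factors are large, so the results do not decide constant-factor comparisons. The mixture guarantees concern tabular or shared logits and credit for a correct prefix.

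## 2 Related Work

Table 1 lists the nearest theoretical results. We know of no earlier lower bound on the number of alternations between teacher queries and reward queries.

**Table 1: Nearest analyses. Their access models differ.**

| Work | Setting | Result |
|---|---|---|
| Sun et al. (2017) | Optimal expert on a tree | Imitation can be exponentially faster than RL |
| Cheng et al. (2018) | Imitation, then policy gradient | Guarantees for one switch |
| Sriraman et al. (2026) | Noisy expert, no rewards | Online imitation can be exponentially faster than offline |
| Foster et al. (2025); Mousavi-Hosseini & Erdogdu (2026); Rajaraman et al. (2026) | Reference model available throughout RL | Token or block coverage can replace sequence coverage |
| Anonymous (2026) | Known two-decision model | A mixture can beat tuned pure updates |
| **This paper** | **Any length, all algorithms** | **Stage–budget law; optimality of a fixed mixture** |

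**Coverage in post-training.** The works in the fourth row show, under different assumptions, that a reference model need only be competent on short pieces of a response. That observation also underlies our upper bounds. Their learners can consult the reference model at any time. We show that this access cannot be replaced by a few rounds of distillation.

**Rounds and gradient dynamics.** Our lower bounds follow the pattern of pointer chasing (Nisan & Wigderson, 1993), in which each exchange unlocks one further piece of information. Similar chains limit distributed optimization (Arjevani & Shamir, 2015) and RL with few deployments (Huang et al., 2022). The levels in Theorem 4.4 are borrowed from multilevel splitting (Glasserman et al., 1999), and our staged learners resemble forward training (Ross & Bagnell, 2010).

Softmax policy gradient alone can take exponential time (Li et al., 2021). In our analysis the teacher term acts as a weighted version of the log barrier of Agarwal et al. (2021), but no exploratory initial distribution is needed. Appendix D counts visits to unlearned features in the manner of Brafman & Tennenholtz (2002).

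## 3 Problem Setup

### Partial Credit and Teacher Queries

A response is a string $u\in\{0,1\}^H$. Known checkpoints $0=t_0<\dots<t_m=H$ divide it into $m$ steps of lengths $\ell_j=t_j-t_{j-1}$. There is an unknown solution $y$, and the mean reward is

$$R(u)=\tfrac1m\max\{j:\ u_{\le t_j}=y_{\le t_j}\}.\tag{1}$$

The teacher $q$ is any autoregressive distribution. Along the solution, write

$$q[t,t']=\prod_{i=t+1}^{t'}q(y_i\mid y_{<i}),\qquad p_j=q[t_{j-1},t_j].$$

Thus $p_j$ is the teacher's accuracy on step $j$ after a correct prefix.

A *teacher query* at $u$ returns $q(\cdot\mid u_{<t})$ for every $t\le H$. A *reward query* returns a fresh value $\widehat R\in[-M,M]$ with mean $R(u)$, where $M\ge1$. The noise law is fixed and depends on $u$ only through $R(u)$. A learner with exact rewards can simulate this noise, so we prove all lower bounds with exact rewards.

**Learners and stages.** A learner is any randomized adaptive procedure making at most $N_D$ teacher queries and $N_R$ reward queries. Its computation and memory are unlimited, and it may query any response. It returns a policy with no further access to either signal. Its *value* is the expected reward of one response from that policy, and its *regret* is one minus its value. We keep the two counts separate so that any query prices can be substituted.

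A learner is *$k$-stage* if its teacher queries form at most $k$ uninterrupted runs, called teacher stages. Reward queries may come before, between, and after them. Pure RL has $k=0$. Pure OPD, OPD→RL, and RL→OPD→RL all have $k=1$. Supervised training on teacher samples is included, since $H$ teacher queries generate one sample. The limits on queries and stages hold for every sequence of answers.

**The fixed mixture.** The student has one logit per prefix, initially zero, with $\pi_\theta(1\mid s)=\sigma(\theta_s)$ for the logistic function $\sigma$. Each update draws $Y\sim\pi_\theta$ and makes one query of each kind at $Y$. At every visited prefix $s=Y_{<t}$ it sets

$$\theta_s\leftarrow\theta_s+\eta\Big[\widehat R\,\big(Y_t-\pi_\theta(1\mid s)\big)+\lambda\big(q(1\mid s)-\pi_\theta(1\mid s)\big)\Big].\tag{2}$$

This is REINFORCE (Williams, 1992) plus the forward-KL semi-gradient, mixed as in Anonymous (2026) with teacher fraction $\lambda/(1+\lambda)$. It needs no critic. A run of $T$ updates stores at most $TH$ logits.

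**Random instances.** Our upper bounds hold for every pair $(q,y)$. A lower bound needs uncertainty about both, since a learner tailored to one pair needs no queries. The *random instance of $q$* swaps the two token names independently with probability $1/2$ at each prefix. It then draws $y$ from the relabeled teacher, which is therefore calibrated. The learner may know $q$, but not the swaps.

Quantities such as $p_j$ refer to the relabeled teacher. They have the same law as under $y\sim q$. Throughout, $C$ denotes a sufficiently large absolute constant and $\widetilde O$ hides logarithmic factors.

## 4 Central Result: A Stage–Budget Law

### The Reach of $k$ Stages

Fix nominal budgets $B_D,B_R\ge1$. For $t_{i-1}\le h\le t_i$, put

$$\beta_i(h)=q[t_{i-1},h]\,2^{-(t_i-h)}.$$

This is the chance of completing step $i$ by following the teacher through position $h$ and guessing the rest. Call step $i$ *short* if $2^{\ell_i}\le B_R$. Call it *reachable from checkpoint $j<i$* if it is short, or if some such $h$ satisfies

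$$q[t_j,h]\ge 1/B_D\qquad\text{and}\qquad\beta_i(h)\ge 1/B_R.\tag{3}$$

Let $r_0$ be the number of leading short steps. Given $r_{k-1}$, let $r_k$ be the largest $r\in[r_{k-1},m]$ such that steps $r_{k-1}+1,\dots,r$ are all reachable from checkpoint $r_{k-1}$.

**Theorem 4.1 (Stage–budget law).** *Let $0\le k\le m$ and $0<\delta\le1/2$.*

*(a) There is a $k$-stage learner that, for every $q$ and $y$, returns a response with reward at least $r_k/m$ with probability at least $1-\delta$. It uses at most $kHB_D$ teacher queries and $O(m^3M^2HB_R\log(HB_R/\delta))$ reward queries.*

*(b) For every $q$, every $k$-stage learner has value at most*

$$\frac{\mathbb E\,r_k}{m}+m\left(\frac{N_D}{B_D}+\frac{2(N_R+1)}{B_R}\right)\tag{4}$$

*on the random instance of $q$.*

**Interpretation.** The optimal value is $\mathbb E r_k/m$, up to an additive $\varepsilon$ and changes of budget by logarithmic and $\mathrm{poly}(H,M,1/\varepsilon)$ factors.

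For example, suppose each step starts with $c$ tokens on which the teacher is uniform, followed by a passage that it predicts with certainty. Put $p=2^{-c}$. If $1/p\le B_R<2^{\ell_j}$ for all $j$, then

$$r_k=\min\Big\{m,\ k\Big\lfloor\frac{\log B_D}{\log(1/p)}\Big\rfloor\Big\}.$$

Finishing in $k$ stages costs about $p^{-m/k}$ teacher queries. Halving the number of stages squares the budget.

### A Fixed Mixture Matches Every Learner

Let $r_\infty(B)$ be the number of leading steps with $p_j\ge1/B$.

**Theorem 4.2 (Optimality of a fixed mixture).** *Let $B\ge1$ and $0<\varepsilon\le1$.*

*(a) Run (2) for $T$ updates with*

$$\xi=\frac{\varepsilon}{4H},\qquad L=\log\frac{4HT^2}{\varepsilon},\qquad\lambda=\frac{\xi}{8m},\qquad\eta=\frac{\lambda\xi^2}{10M^2L}.$$

*Suppose $T\ge Cm^2M^2H^7\varepsilon^{-6}L^2B$. Then, for every $q$ and $y$, a response from the last iterate gets the first $r_\infty(B)$ steps right with probability at least $1-\varepsilon$.*

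*(b) If $y$ is drawn from the teacher, every learner has value at most $\mathbb E r_\infty(B)/m+m(N_R+1)/B$. This holds even if the learner is given the whole teacher.*

**Reading the guarantee.** Take $B=m(N_R+1)/\varepsilon$. On every random instance, the mixture comes within $2\varepsilon$ of any learner after

$$\widetilde O\big(m^3M^2H^7\varepsilon^{-7}(N_R+1)\big)$$

updates. This is nearly linear in the competitor's budget. Neither the weight nor the learning rate depends on the teacher. Annealing, gating, and adaptive switching can therefore save only polynomial factors in this model.

**Proof mechanism: three ingredients.**

1. *Imitation moves forward.* Once the earlier steps are mastered, the student copies the teacher along the next step, from its first token to its last.
2. *Reward moves backward.* Once the end of a step is reliable, the preceding token has advantage at least $1/(2m)$, which overrides the teacher.
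3. *Noise scales with drift.* Both are controlled by the Bernoulli variance of the token. One learning rate therefore works for every teacher probability.

### An Exponential Separation

**Corollary 4.3 (The price of few stages).** *Let $k\ge1$.*

*(a) For each integer $b\ge2$ and $H=8(k+1)b$, there are checkpoints and a teacher with the following property. On its random instance, the mixture has regret at most $\varepsilon$ after $\widetilde O(M^2H^9/\varepsilon^6)$ updates. Every $k$-stage learner making $N$ queries in total has regret at least*

$$\tfrac34-4H(N+1)\,2^{-H/(8(k+1))}.$$

*(b) On any random instance, take $B_R=B$ and $B_D=2^{\lceil H/k\rceil}mB/\delta$. Then $r_k\ge r_\infty(B)$ with probability at least $1-\delta$.*

Part (a) separates the mixture exponentially from pure RL, from pure OPD, and from every pipeline with a bounded number of stages. It also shows that a polynomial budget can require $\Omega(H/\log H)$ stages. Part (b) shows that no random instance gives an exponent of larger order.

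**When one stage is enough.** If $q[0,H]\ge1/B$, then $r_1=m$ with $B_D=B_R=B$. With all-or-nothing credit, which is the case $m=1$, the same budgets give $r_1\ge r_\infty(B)$. On random instances, a superpolynomial gain from mixing thus requires both partial credit and a teacher that rarely succeeds from start to finish.

### Other Rewards and Small Teacher Classes

A randomly relabeled teacher has an exponentially long description. One might suspect that this, or the form of (1), causes the separation. The next theorem removes both features.

A *landscape* is a function $f$ from binary strings of length at most $n$ to $[0,1]$ that never decreases when a string is extended. Any $[0,1]$-valued reward on complete strings qualifies, by setting $f=0$ on incomplete ones.

An *encoding* of $f$ has responses $K_0c_1K_1\cdots c_nK_n$, with one-bit choices $c_t$ and $\ell$-bit passages $K_t$.

- A prefix-preserving bijection decodes the choices into $u\in\{0,1\}^n$.
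- Each $K_t$ has one correct value, determined by $c_1,\dots,c_t$.
- The reward is $f(u_{\le t})$ for the largest $t$ with $K_0,\dots,K_t$ all correct. It is zero if $K_0$ is wrong.
- The teacher makes uniform choices and always writes the correct passage.

In every encoding, the teacher's reward is distributed as $f(U)$ for uniform $U\in\{0,1\}^n$.

**Theorem 4.4 (A best-of-$N^k$ barrier).** *Fix a landscape $f$, integers $k,\ell,N_D\ge1$, and $\tau\ge0$ with $\alpha=\Pr(f(U)>\tau)>0$. There is a family of encodings, indexed by $(k+1)(n+\ell)$ bits, with the following property. On a uniformly random member, every $k$-stage learner obtains reward above $\tau$ with probability at most*

$$2N_D\,\alpha^{1/k}+(N_R+1)2^{-\ell}.\tag{5}$$

*The learner may know $f$ and the family.*

**Reading the barrier.** Suppose the passages are too long to guess, so that $N_R+1\le2^{\ell-2}$. Success with probability $1/2$ then requires $\alpha\ge(8N_D)^{-k}$. In that case, the best of $(8N_D)^k$ teacher samples already exceeds $\tau$ with probability at least $1-1/e$. Two examples follow.

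- *Additive credit.* Let $f(u)$ be the number of ones in $u$ divided by $n$. By Hoeffding's inequality, exceeding the teacher's mean reward by $\gamma$ requires $\gamma\le\sqrt{k\log(8N_D)/(2n)}$.
- *Prefix credit.* Let $f(u)$ be one plus the number of leading ones, divided by $n+1$. Each encoding has the form (1), with $m=n+1$ and every $p_j\ge1/2$. The mixture solves it with polynomially many updates. A $k$-stage learner needs $2^{(m-1)/k}/8$ teacher queries to find the solution with probability $1/2$.

### Unseen Prompts and Many Solutions

Now let prompts be drawn from a distribution on a countable set, and regard the prompt as part of every prefix. Each prompt has a nonempty set of solutions. A prefix is *live* if it extends to a solution, and *dead* otherwise. A live proper prefix is *forced* if exactly one child is live, and *free* if both are.

The reward is the fraction of $t_1,\dots,t_m$ at which the response is live. The learner may draw prompts and reuse them. Its *failure probability* is the chance that its response to a fresh prompt is not a solution.

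**Theorem 4.5 (Generalization).** *Let $0<\varepsilon\le1$.*

*(a) Suppose the teacher and the set of live prefixes belong to known finite classes $\mathcal Q$ and $\mathcal V$. Suppose that from each live checkpoint the teacher stays live through the next step with probability at least $p$. For $1\le k\le m$, some $k$-stage learner has failure probability at most $\varepsilon$ after*

$$\widetilde O\Big(k^2(H+m^2M^2)\,p^{-\lceil m/k\rceil}\log(2|\mathcal Q||\mathcal V|)/\varepsilon\Big)$$

*queries.*

*(b) Alternatively, let the student share logits through a feature map, so that $\pi_\theta(1\mid s)=\sigma(\theta_{\phi(s)})$. Suppose that:*

- *Forced prefixes use $S\ge1$ features, called skills, each with a single correct token.*
- *No free prefix uses a skill, and no response uses the same skill twice.*
- *On each step of each solution, $\prod\rho_{\phi(s)}\ge1/B$, where the product is over forced prefixes. Here $\rho_\kappa$ is the infimum of the teacher's probability of skill $\kappa$'s token over all prefixes using $\kappa$.*

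*Run (2) on fresh prompts with $\xi=1/(4H)$, $L=\log(4SHT^2/\varepsilon)$, $\lambda=\varepsilon/(8mHB)$, and $\eta=\lambda\xi^2/(10M^2L)$. If $T\ge CSm^2M^2H^6B^3\varepsilon^{-3}L^2$, a uniformly chosen iterate among the first $T$ has failure probability at most $\varepsilon$.*

For $p=1/2$, part (a) and the prefix-credit example with $\ell=n+2$ identify the minimax cost of $k$ stages with function classes. It is $2^{m/k}$ up to polynomial factors. The bound in part (b) does not depend on the number of prompts or solutions.

**The regimes side by side.** Table 2 collects the comparison on random instances.

**Table 2: Reach with budget $B$, up to polynomial changes in $B$.**

| Regime | Steps solved |
|---|---|
| Any reward-only learner | Leading steps with $2^{\ell_j}\le B$ |
| Any $k$-stage learner | $r_k$, given by (3) |
| Any learner | Leading steps with $p_j\ge1/B$ |
| The fixed mixture | Leading steps with $p_j\ge1/B$ |

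## 5 Discussion

In a local model, a second signal trades bias against noise. On long responses it has another role: rewards determine where the teacher should be asked next. A fixed mixture makes this adjustment in every update, whereas a pipeline makes it once per stage.

The theory predicts that staged and joint training can differ greatly when the teacher is competent on individual steps but rarely completes the task. Testing this requires tasks well beyond the teacher's pass rate. Two theoretical questions remain open: the true polynomial overhead of the mixture, and its behavior with neural students or misleading partial credit.

## References

E. C. Acikgoz et al. Understanding the synergy between SFT, RLVR, and OPD in LLM post-training. arXiv:2609.31900, 2026.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.

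Anonymous. Reinforcement learning, on-policy distillation, or both? A finite-budget theory. Submitted to ICLR 2027, 2026.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

C.-A. Cheng, X. Yan, N. Wagener, and B. Boots. Fast policy learning through imitation and reinforcement. *UAI*, 2018.

W. Czarnecki et al. Distilling policy distillation. *AISTATS*, 2019.

S. Dong et al. RL starts before RL: On policy distillation for better reinforcement learning. arXiv:2609.28145, 2026.

D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.

P. Glasserman, P. Heidelberger, P. Shahabuddin, and T. Zajic. Multilevel splitting for estimating rare event probabilities. *Operations Research*, 1999.

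J. Huang et al. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

G. Li et al. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

A. Mousavi-Hosseini and M. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

N. Rajaraman et al. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

S. Schmitt et al. Kickstarting deep reinforcement learning. arXiv:1803.03835, 2018.

V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need. arXiv:2606.30923, 2026.

W. Sun et al. Deeply AggreVaTeD: Differentiable imitation learning for sequential prediction. *ICML*, 2017.

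R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## Appendix Roadmap

Appendix A proves Theorem 4.1. Appendix B develops two lemmas about a single logit, then proves Theorem 4.2 and Corollary 4.3. Appendix C proves Theorem 4.4 independently. Appendix D proves Theorem 4.5 and reuses the lemmas of Appendix B.

## A The Stage–Budget Law

### A.1 Proof of Theorem 4.1(a)

The learner keeps a verified prefix, initially empty. It runs one reward stage, followed by $k$ pairs consisting of a teacher stage and a reward stage.

**Teacher stage.** From the verified prefix $y_{\le t_j}$, list every extension $s$ with $q(s\mid y_{\le t_j})\ge1/B_D$. There are at most $B_D$ of each length. One query through a listed prefix gives the probabilities of both its children, so breadth-first search uses at most $HB_D$ queries.

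**Reward stage.** To attempt step $i$, consider $y_{\le t_{i-1}}$ and its listed extensions of length at most $t_i$. Keep such a prefix $s$, of length $h$, if

$$q(s\mid y_{\le t_{i-1}})\,2^{-(t_i-h)}\ge1/B_R.$$

The candidates are all completions of the kept prefixes to length $t_i$. For each $h$, their number is at most $B_R\sum_sq(s\mid y_{\le t_{i-1}})\le B_R$.

Pad each candidate to length $H$, and test whether its mean reward is $(i-1)/m$ or at least $i/m$. If one passes, it becomes the verified prefix and the next step is attempted. Otherwise the stage ends.

**Counting.** The prefix $y_{\le t_i}$ is a candidate exactly when step $i$ is reachable, or short in the initial stage. If all tests are correct, the stages therefore end at $r_0,\dots,r_k$. There are at most $(m+k+1)(H+1)B_R$ tests. By Hoeffding's inequality, $O(m^2M^2\log(HB_R/\delta))$ repetitions per test make all of them correct with probability at least $1-\delta$. ∎

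### A.2 Proof of Theorem 4.1(b)

Generate the instance by drawing $y^0\sim q$ and applying the independent swaps to obtain $y$. Fix the learner's coins. Treat the response drawn from its returned policy as one last reward query.

**Step 1: define capped runs.** For $0\le j<m$, let *run $j$* answer teacher queries truthfully. It answers a reward query made after exactly $i$ teacher stages with

$$\min\{R(u),\ \min(r_i,j)/m\}.$$

Reachability of steps $1,\dots,j$ depends only on $y^0_{\le t_j}$. By induction on $i$, so does $\min(r_i,j)$. The reward answers in run $j$ thus depend only on $y^0_{\le t_j}$ and the swaps at its proper prefixes.

**Step 2: teacher queries rarely run far ahead.** Let $\mathcal D_j$ be the event that some teacher query in run $j$ begins with $y_{\le t}$, for some $t\ge t_j$ with $q[t_j,t]<1/B_D$.

Condition on all swaps and on $y^0_{\le t_j}$. This determines run $j$, and the rest of $y$ still follows the teacher. For a query extending $y_{\le t_j}$, consider its shortest prefix with conditional teacher probability below $1/B_D$, if there is one. The solution passes through that prefix with probability below $1/B_D$. Hence $\Pr(\mathcal D_j)\le N_D/B_D$.

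**Step 3: reward queries rarely guess well.** Call a proper prefix *exposed* once it has lain on a teacher query. At a reward query $u$, count its exposed prefixes, including the empty one. Clip this count to $[t_j,t_{j+1}]$ and call the result $h(u)$.

Condition on $y^0_{\le t_j}$, the swaps at its proper prefixes, and the swaps at the exposed prefixes. Run $j$ has so far used nothing else. The other swaps remain independent fair bits, and the rest of $y^0$ still follows $q$.

Suppose $u$ extends $y_{\le t_j}$. The conditional probability that it agrees with $y$ through $t_{j+1}$ is the teacher's probability of its tokens $t_j+1,\dots,h(u)$, multiplied by $2^{-(t_{j+1}-h(u))}$. When agreement occurs, this number equals $\beta_{j+1}(h(u))$.

Let $\mathcal E_j$ be the event that some reward query in run $j$ agrees with $y$ through $t_{j+1}$ while $\beta_{j+1}(h(u))<2/B_R$. Summing over queries gives $\Pr(\mathcal E_j)\le2(N_R+1)/B_R$.

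**Step 4: compare with the true run.** Suppose no $\mathcal D_j$ or $\mathcal E_j$ occurs. We claim that every reward query made after exactly $i$ teacher stages has mean reward at most $r_i/m$.

Suppose not. Let $u$ be the first violation, made after $i$ teacher stages, and put $j=r_i<m$ and $h=h(u)$. Until $u$ is answered, the true run coincides with run $j$. For each $1\le i'\le i$, it also coincides with run $r_{i'-1}$ through teacher stage $i'$.

Step $j+1$ is not short. If $h=t_j$, this gives $\beta_{j+1}(h)<1/B_R$.

If $h>t_j$, then $y_{\le h-1}$ was exposed in some teacher stage $i'\le i$. Since $\mathcal D_{r_{i'-1}}$ does not occur,

$$q[t_{r_{i-1}},h-1]\ \ge\ q[t_{r_{i'-1}},h-1]\ \ge\ 1/B_D.$$

Step $j+1$ is not reachable from $r_{i-1}$, so $\beta_{j+1}(h-1)<1/B_R$. Therefore $\beta_{j+1}(h)\le2\beta_{j+1}(h-1)<2/B_R$.

In both cases $\mathcal E_j$ occurs, which is a contradiction. The returned response thus earns at most $r_k/m$. A union bound over $j$ gives (4). ∎

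## B The Fixed Mixture

### B.1 Tools for a Single Logit

Let $0<\xi\le1/4$, $0<\lambda\le1$, and $L\ge1$. Put

$$a=\frac{\lambda\xi}{2},\qquad\eta=\frac{a\xi}{5M^2L},\qquad Z=\log\frac1\xi,\qquad N_0=\frac{4Z}{\eta a\xi}.$$

We track $S$ logits. Each has a designated token and is used at most once in any response.

Fix one of them. Let $z_n$ be its value after $n$ updates, signed so that $x_n=\sigma(z_n)$ is the probability of the designated token. Put $v_n=x_n(1-x_n)$. Let $d_n$ be the probability, given the past, that the next response uses this logit. The increment $D_n=z_{n+1}-z_n$ satisfies $|D_n|\le2\eta M\le\xi/5$.

For a prefix $s$ using the logit, let $q(s)$ be the teacher's probability of the designated token. Let $G_n(s)$ be the student's expected reward after that token, minus its expected reward after the other. Given the past and a visit to $s$, the increment has mean and variance

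$$\mu_n(s)=\eta\big[v_nG_n(s)+\lambda(q(s)-x_n)\big],\qquad\operatorname{Var}D_n\le\eta^2M^2v_n.\tag{6}$$

Call the logit *rising* at time $n$ if $\mu_n(s)\ge\eta av_n$ at every prefix that uses it. This property is determined by the past.

**Lemma B.1 (Climbing and holding).** *Outside an event of probability at most $ST^2e^{-L}$, the following holds for every tracked logit, all $n_0\le n\le T$, and every level $\bar z$. Suppose the logit is rising at each time $i\in[n_0,n)$ with $z_i\le\bar z$. If $z_n<\bar z-\xi$, then*

$$z_{n_0}-\xi\le z_i\le\bar z\quad(n_0\le i\le n),\qquad\sum_{i=n_0}^{n-1}d_iv_i\le\frac{2(\bar z-z_{n_0})}{\eta a}.$$

*Proof.* Put $\gamma=a/(4\eta M^2)$, so that $\gamma|D_i|\le1$ and $L/\gamma=4\xi/5$. At a rising time, condition on a visit to $s$ and write $\mu=\mu_i(s)\in[\eta av_i,2\eta M]$. Then

$$\mathbb E D_i^2\le\eta^2M^2v_i+\mu^2\le\Big(\frac{\eta M^2}{a}+2\eta M\Big)\mu\le\frac{\mu}{2\gamma}.$$

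Since $e^w\le1+w+w^2$ for $|w|\le1$, we get $\mathbb Ee^{-\gamma D_i}\le1-\gamma\mu/2\le1-\gamma\eta av_i/2$. Averaging over the visit gives

$$\mathbb E[e^{-\gamma D_i}\mid\text{past}]\le e^{-\gamma\eta ad_iv_i/2}.$$

Thus $\exp\big(-\gamma\sum_i\mathbf 1\{\text{rising at }i\}(D_i-\eta ad_iv_i/2)\big)$ is a supermartingale from any starting time. Apply Markov's inequality and take a union bound over logits and pairs of times. Outside the stated event, every interval $[n',n'')$ of rising times satisfies

$$z_{n''}\ge z_{n'}+\frac{\eta a}{2}\sum_{i=n'}^{n''-1}d_iv_i-\frac{4\xi}{5}.\tag{7}$$

Suppose $z_n<\bar z-\xi$ and that $z_i>\bar z$ for some $i\in[n_0,n)$. For the last such $i$ we have $z_{i+1}\ge\bar z-\xi/5$. Then (7) gives $z_n\ge\bar z-\xi$, a contradiction. So the logit is rising throughout $[n_0,n)$, and both conclusions follow from (7). ∎

**Lemma B.2 (Copying the teacher).** *Suppose that $G_i(s)\ge0$ and $q(s)\ge\rho$ at all times and all prefixes using a tracked logit. On the event of Lemma B.1, $x_n\ge\rho e^{-2\xi}$ whenever $\sum_{i<n}d_i>N_0$.*

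*Proof.* Assume $\rho>0$ and take $\bar z=\min\{\operatorname{logit}\rho-\xi,\ Z\}$. For $w\ge0$ we have $\sigma'(z+w)\ge e^{-w}\sigma'(z)$. Hence $z_i\le\bar z$ implies

$$\rho-x_i\ge\sigma(z_i+\xi)-\sigma(z_i)\ge(1-e^{-\xi})v_i\ge\xi v_i/2,$$

so the logit is rising by (6).

The function $\log\sigma$ is 1-Lipschitz, and $\sigma(Z)\ge e^{-\xi}$. Thus $x_n<\rho e^{-2\xi}$ implies $z_n<\bar z-\xi$. Lemma B.1 with $n_0=0$ then places every earlier $z_i$ in $[-\xi,Z]$, where $v_i\ge\xi/(1+\xi)^2\ge\xi/2$. Its second conclusion gives $\sum_{i<n}d_i\le N_0$. ∎

### B.2 Proof of Theorem 4.2(a)

Track the $H$ logits along $y$, with the solution's tokens designated. The event of Lemma B.1 has probability at least $1-\varepsilon/4$, and we work on it. A first mistake in step $j$ earns exactly $(j-1)/m$, while the correct token earns at least that much. So $G\ge0$ at all times.

Write $q_t=q(y_t\mid y_{<t})$. Token $t$ is *copied* once its probability stays at least $q_te^{-2\xi}$ through time $T$. It is *mastered* once its probability stays at least $e^{-2\xi}$. Note that $e^{-2\xi H}\ge1-\varepsilon/2\ge1/2$. Since $T\ge2B$, we also have $Z\le\log(2B/\xi)\le L$. Set

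$$W=\Big\lceil\frac{8BL}{\eta a\xi}\Big\rceil+1.$$

Suppose all tokens before step $j$ are mastered and $p_j\ge1/B$.

**Step 1: copy forward.** Let $t$ lie in step $j$, and suppose the earlier tokens of the step are copied. Then $d_i\ge p_j/2\ge1/(2B)$ from now on. After $W$ further updates, $\sum_id_i>N_0$. Token $t$ is then copied, by Lemma B.2. The whole step is copied within $\ell_jW$ updates.

**Step 2: master backward.** Suppose that from time $n_0$ the step is copied and its tokens after $t$ are mastered. A correct token at $t$ then completes the step with probability at least $1/2$, so $G\ge1/(2m)$.

Whenever $z_i\le Z$, we have $1-x_i\ge\xi/2$. By (6),

$$\mu_i/\eta\ \ge\ v_i\Big(\frac1{2m}-\frac{2\lambda}{\xi}\Big)=\frac{v_i}{4m}\ \ge\ av_i.$$

So the logit is rising. Copying also gives $d_ix_i\ge1/(2B)$. Therefore $z_{n_0}\ge-\log(2B)$, and $d_iv_i\ge\xi/(4B)$ whenever $z_i\le Z$.

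If $z_n<Z-\xi$, Lemma B.1 with $\bar z=Z$ yields

$$(n-n_0)\frac{\xi}{4B}\le\frac{2\log(2B/\xi)}{\eta a},$$

and so $n-n_0<W$. From time $n_0+W$ onward, $x_n\ge\sigma(Z-\xi)\ge e^{-2\xi}$. Working backward from its last token, the step is mastered within another $\ell_jW$ updates.

**Step 3: add the times.** The first $r_\infty(B)$ steps are mastered within $2HW$ updates. Since $1/(\eta a\xi)=1280\,m^2M^2L/\xi^6$, the assumption on $T$ gives $2HW\le T$. The last iterate gets these steps right with probability at least $1-\varepsilon/2$. Adding the exceptional probability completes the proof. ∎

### B.3 Proof of Theorem 4.2(b)

Fix the teacher and the learner's coins, and treat the returned response as a last reward query. For $j<m$, run the learner with rewards capped at $j/m$. This run depends only on $y_{\le t_j}$.

Consider a query whose step $j+1$ has conditional teacher probability below $1/B$. It agrees with $y$ through that step with probability below $1/B$. The chance of such an agreement in any of the $m$ capped runs is at most $m(N_R+1)/B$.

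Outside that event, let $j=r_\infty(B)$. If $j<m$, then $p_{j+1}<1/B$, so no query of capped run $j$ completes step $j+1$. The cap is never active, and that run is the true run. Its response earns at most $j/m$. ∎

### B.4 Proof of Corollary 4.3

**(a)** Use $4(k+1)$ blocks. Each has $b$ one-token steps on which the teacher is uniform, followed by one $b$-token step on which it is deterministic. Every $p_j\ge1/2$, so Theorem 4.2(a) applies with $B=2$ and $m\le H$.

Take $B_D=B_R=2^{b-1}$. No deterministic step is short, so $r_0$ lies before the end of block 1. From a checkpoint before the end of block $i$, the deterministic step of block $i+1$ lies beyond at least $b$ uniform tokens. The first condition in (3) fails, so that step is unreachable.

By induction, $r_k$ lies before the end of block $k+1$. Hence $r_k/m<1/4$. The error term in (4) is at most $4H(N+1)2^{-b}$.

**(b)** Put $w=\lceil H/k\rceil$. A prefix has at most $2^w$ continuations of any fixed length up to $w$. Hence, with probability at least $1-\delta$,

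$$q[t_j,\min(H,t_j+w)]\ge\delta2^{-w}/m\qquad\text{for all }j<m.$$

On this event, take any step $i>j$ with $t_{i-1}\le t_j+w$ and $p_i\ge1/B$. It satisfies (3) with $h=t_i$. Each stage therefore reaches $r_\infty(B)$ or advances more than $w$ tokens. Since $kw\ge H$, we have $r_k\ge r_\infty(B)$. ∎

## C The Barrier for General Landscapes

We prove Theorem 4.4. Put $\Lambda=\alpha^{-1/k}$. If $\Lambda\le2$, then (5) is at least one, so assume $\Lambda>2$.

**Step 1: divide the landscape into levels.** Let $\psi(u)=\Pr(f(U)>\tau\mid U\text{ extends }u)$. Under uniform choices, $\psi$ is a nonnegative martingale that starts at $\alpha$ and at most doubles in one choice. Define $\operatorname{lev}(u)$ as the largest $i\le k$ such that some prefix of $u$, possibly $u$ itself, has $\psi\ge\alpha\Lambda^i$.

The level rises by at most one per choice, and $\psi<2\alpha\Lambda^i$ on first entry to level $i$. By Doob's maximal inequality, a uniform continuation from that entry reaches level $i+1$ with probability at most $2/\Lambda$. If $f(u)>\tau$, then $\psi(u)=1$ and $\operatorname{lev}(u)=k$.

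**Step 2: give each level its own secrets.** For $i=0,\dots,k$, draw a passage $F_i\in\{0,1\}^\ell$ and a mask $\omega_i\in\{0,1\}^n$, all independently and uniformly. Decode the choices by

$$u_t=c_t\oplus\omega_{\operatorname{lev}(u_{<t}),\,t},$$

and declare $F_{\operatorname{lev}(u_{\le t})}$ the correct value of $K_t$. This defines an encoding indexed by $(k+1)(n+\ell)$ bits.

**Step 3: define a censored run.** Fix the learner's coins and treat its returned response as a last reward query.

- In teacher stage $i$, answer as if the level never exceeded $i-1$. These answers use only $F_0,\dots,F_{i-1}$ and $\omega_0,\dots,\omega_{i-2}$. No decoding is needed after level $i-1$ is entered.
- After exactly $i$ teacher stages, answer reward queries as if the passage at the first entry to level $i$ were wrong. These answers use only $F_0,\dots,F_{i-1}$ and $\omega_0,\dots,\omega_{i-1}$.

Every censored reward is zero or a value of $f$ below level $k$. It is therefore at most $\tau$.

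**Step 4: bound the chance of a discrepancy.** In the censored run, everything through teacher stage $i$ is independent of $\omega_{i-1}$. A query in that stage is answered incorrectly only if it reaches level $i$. Condition on all other secrets. After the query enters level $i-1$, its decoded choices are uniform until it leaves that level. The probability of an incorrect answer is thus at most $2/\Lambda$.

Likewise, everything before teacher stage $i+1$ is independent of $F_i$. A reward query made after $i$ teacher stages is answered incorrectly only if it contains $F_i$ at a position that does not depend on $F_i$. This has probability at most $2^{-\ell}$.

The event that a given query belongs to stage $i$ is also independent of the secret concerned. We may therefore sum these bounds over queries, even when stage lengths are adaptive. Outside an event of probability at most (5), the true and censored runs coincide, and the returned response earns at most $\tau$. ∎

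## D Unseen Prompts and Many Solutions

### D.1 Proof of Theorem 4.5(a)

Split the steps into $k$ consecutive groups of at most $\lceil m/k\rceil$ steps. Set

$$\delta=\frac{\varepsilon}{4k},\qquad J=\Big\lceil p^{-\lceil m/k\rceil}\log\frac1\delta\Big\rceil,\qquad n=\Big\lceil\frac J\delta\log\frac{|\mathcal Q||\mathcal V|}{\delta}\Big\rceil.$$

Suppose a policy has been built for the first $i-1$ groups. Let $\nu$ be the law of a fresh prompt, that policy's partial response, and the teacher's continuation through group $i$.

**Step 1: fit both classes.** In one teacher stage, draw $n$ samples from $\nu$, using at most $H$ queries each. Then pad each sample and use reward queries to decide whether it is live at the end of group $i$. With $O(m^2M^2\log(n/\delta))$ repetitions each, all decisions are correct with probability at least $1-\delta$.

Choose $(\widehat q,\widehat V)\in\mathcal Q\times\mathcal V$ consistent with the observed probabilities and labels. Call a sample *bad* if $\widehat q$ differs from $q$ along its continuation, or if $\widehat V$ mislabels it. A fixed pair whose bad set has $\nu$-mass above $\delta/J$ survives with probability at most $e^{-n\delta/J}$. A union bound shows that the chosen pair has bad mass at most $\delta/J$, except with further probability $\delta$.

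**Step 2: extend the policy.** Draw $J$ continuations from $\widehat q$ and keep the first that $\widehat V$ accepts, or any one if none is accepted. Couple each with a teacher continuation that uses the same randomness. Except with probability $\delta$, no teacher continuation is bad, so all $J$ pairs coincide and are labeled correctly.

If the earlier groups are live, all $J$ teacher continuations die with probability at most $\delta$. Each group thus adds at most $4\delta$ to the failure probability. Summing over groups gives both the guarantee and the query count. ∎

### D.2 Proof of Theorem 4.5(b)

Track the $S$ skills, with their correct tokens designated. A prefix using a skill is either forced, where $G\ge0$, or dead, where $G=0$. So Lemma B.2 applies.

Call skill $\kappa$ *ready* at time $n$ if its token has probability at least $\rho_\kappa e^{-2\xi}$. Let $U_n$ be the sum of $d_n$ over skills that are not ready. Apply Lemma B.2 at the last time each skill is not ready. Outside an event of probability $\varepsilon/4$,

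$$\sum_{n<T}U_n\le S(N_0+1).\tag{8}$$

Let $\Gamma_n\ge0$ be the conditional expectation of the sum of $vG$ over the forced prefixes in a response from iterate $n$. Let $P_n$ be that iterate's failure probability.

**Step 1: failure produces a reward gradient or an unready visit.** Draw a guided response that samples from the student at free prefixes and takes the correct token at forced ones. Write $\widetilde{\mathbb E}$ for its expectation. Let $x^{(t)}$ be the student's probability of the correct token at a forced position $t$, and let $w_t$ be the product of these probabilities through position $t$.

The student reaches any live prefix of length $t$ with $w_t$ times its guided probability. Hence

$$P_n=\widetilde{\mathbb E}\sum_j(w_{t_{j-1}}-w_{t_j}).$$

At a forced position $t$ in step $j$, with preceding prefix $s$, we have $G(s)\ge\frac1m\widetilde{\mathbb E}[w_{t_j}/w_t\mid s]$. Therefore

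$$m\Gamma_n\ \ge\ \widetilde{\mathbb E}\sum_jw_{t_j}\sum_{\text{forced }t\text{ in step }j}(1-x^{(t)}).$$

Suppose every skill on step $j$ of the guided response is ready. Then $w_{t_{j-1}}\le2Bw_{t_j}$, and so

$$w_{t_{j-1}}-w_{t_j}\le2Bw_{t_j}\sum_{\text{forced }t\text{ in step }j}(1-x^{(t)}).$$

Otherwise, let $t$ be the step's first unready position, so that $w_{t_{j-1}}\le2Bw_{t-1}$. The guided expectation of the sum of $w_{t-1}$ over unready positions is at most $U_n$. Combining the two cases gives

$$P_n\le2B(m\Gamma_n+U_n).\tag{9}$$

**Step 2: the total reward gradient is small.** By (6), the sum of the tracked logits has conditional drift at least $\eta(\Gamma_n-\lambda H)$.

On a visit, let $I$ indicate the designated token. Then $D_n\le D^+$, where $D^+=\eta[M|I-x_n|+\lambda(1-x_n)]\in[0,1]$ and $\mathbb ED^+\le3\eta M(1-x_n)$. Using $e^{D^+}\le1+2D^+$ and $e^{z_n}(1-x_n)=x_n$, we obtain

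$$\mathbb E[e^{z_{n+1}}\mid\text{past}]\le e^{z_n}+6\eta M\le e^{z_n}+1.$$

Jensen's inequality gives $\mathbb Ez_T\le\log(1+T)\le L$ for each skill. Summing the drifts,

$$\frac1T\sum_{n<T}\mathbb E\Gamma_n\le\lambda H+\frac{SL}{\eta T}.\tag{10}$$

**Step 3: combine.** Equations (8)–(10) give

$$\frac1T\sum_{n<T}\mathbb EP_n\le\frac\varepsilon4+2Bm\lambda H+\frac{2BS}{T}\Big(\frac{mL}{\eta}+N_0+1\Big).$$

The second term equals $\varepsilon/4$. Each of the three terms in parentheses is at most $80M^2L^2/(\lambda^2\xi^4)$. The assumption on $T$ therefore makes the last term at most $\varepsilon/2$. ∎
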